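# Goldreich–Levin Beyond Product Distributions: Auditing All Intersectional Subgroups of a Black-Box Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can be fair and robust on average and still fail on a subgroup defined by a few features. With $n$ features, checking every subgroup on $w$ of them takes time $n^{\Theta(w)}$. The Goldreich–Levin algorithm avoids this cost when the features are independent. We extend it to correlated features, with joint cumulants in the role of Fourier coefficients. Suppose that the generating polynomial of the data has no zeros in a polydisc of constant radius, and that noisy records can be denoised by posterior sampling. Then, for any bounded black-box model, we find all cumulants on at most $w$ features with magnitude at least $\epsilon$ in time $\mathrm{poly}(n,2^w,1/\epsilon)$. In particular, consider an unknown Ising model in the Dobrushin regime, with bounded fields and an arbitrary graph. Unlabelled samples and queries suffice to audit all $3^n$ conjunctions, and to learn decision trees agnostically, in polynomial time. Under a Poincaré inequality alone, we find the large cumulants with an additional factor $w^{O(w)}$, and we show that this factor is necessary.

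## 1 Introduction

Auditors of Machine Learning (ML) models usually have only query access to them. A population average, such as statistical parity or robustness, can be estimated from $O(1/\epsilon^2)$ random queries. The harder task is to discover *for whom* the model fails. Good averages can hide large violations on intersections of features (Kearns et al., 2018), and there are too many intersections to enumerate.

**Example 1.** A lender's model reads postcode, occupation and spending history, but no protected feature. These proxies may still make it reject most elderly foreign-born women. Flipping a protected feature never changes a decision, and the acceptance rates for age, sex and origin can each look balanced. An auditor has to follow the correlations in the data to find this group.

**Related Work: Fourier Auditing and Subgroup Fairness.** Ajarra, Ghosh and Basu (2024) propose to audit a model through its large Fourier coefficients under the data distribution, without reconstructing it. They search for these coefficients with the algorithm of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), and their analysis takes the resulting list as given. The classical guarantees for this search need independent features. So do the learning algorithms built on it (Jackson, 1997; Gopalan, Kalai and Klivans, 2008). Some assumption on the data is to be expected. Subgroup auditing is equivalent to weak agnostic learning (Kearns et al., 2018), and queries do not help distribution-free agnostic learning (Feldman, 2009).

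The closest work is that of Heidari and Khardon (2025). They attach an orthonormal basis to every Bayesian network and extend the search to this basis. We use their search as a subroutine. To relate its output to conjunctions, they bound a spectral norm. This succeeds for difference-bounded trees and for junta distributions, and they show that the norm can be exponential for other networks.

Other results for correlated data restrict the model (Awasthi, Feldman and Kanade, 2013), or regress on all low-degree monomials (Chandrasekaran et al., 2026; Feng et al., 2026). For an arbitrary model and high-temperature Ising data on an arbitrary graph, we know of no earlier subgroup auditor faster than $n^{\Theta(w)}$. We therefore ask: *can queries locate the failing subgroups of an arbitrary model in polynomial time when the features are correlated?*

**Contributions.** The answer is yes for every zero-free distribution that we can denoise.

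- *Formalism.* We reduce subgroup audits of group fairness, robustness and individual fairness to listing large joint cumulants (Section 3).
- *Algorithm.* We list the cumulants in polynomial time (Theorem 2). The main new fact is that every large cumulant becomes a large orthonormal coefficient once the data is blurred by a suitable amount of noise (Theorem 1). No spectral norm bound is needed.
- *Weaker Assumptions and Lower Bounds.* A Poincaré inequality suffices at a cost of $w^{O(w)}$, which is optimal for listing (Theorems 3 and 5). We also find the worst conjunction up to additive error (Theorem 4).
- *Applications.* The results cover Ising models in the Dobrushin regime, ferromagnets in a positive field at every temperature, and determinantal processes. They also extend polynomial-time agnostic learning of decision trees to correlated data on arbitrary graphs (Section 5).

## 2 Background

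**Notations.** Inputs $x\in\{-1,1\}^n$ follow a distribution $\mathcal D$, which need not have full support. Expectations and $L^2$ norms refer to $\mathcal D$ unless stated otherwise. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $z^S=\prod_{i\in S}z_i$. Algorithms succeed with probability $1-\delta$. Running times count oracle calls and arithmetic operations, and omit factors $\mathrm{poly}\log(1/\delta)$.

**Properties of ML Models.** A *score* is a function $f:\{-1,1\}^n\to[-1,1]$. An *evaluation* at $x$ returns a fresh random variable in $[-1,1]$ with mean $f(x)$.

For a classifier $h$, statistical parity uses the score $f(x)=\mathbb P[h(x)=1]$. Robustness and individual fairness use $f(x)=\mathbb P_{x'\sim\Gamma(x)}[h(x)\ne h(x')]$, where $\Gamma$ generates a perturbed input or a similar individual. In each case an evaluation costs at most two queries.

**Definition 1 (Subgroup disparity).** A *$w$-subgroup* is a set $G$ of inputs determined by at most $w$ features. Its disparity is
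$$\Delta_f(G)=\mathrm{Cov}(f,\mathbf 1_G)=\mathcal D(G)\big(\mathbb E[f\mid G]-\mathbb Ef\big).$$

For the acceptance score, this is the measure of Kearns et al. (2018).

**Properties of the Data.** The generating polynomial of $\mathcal D$ is
$$Z(z)=\mathbb E\prod_{i=1}^n(1+z_ix_i).$$

**Definition 2 (Zero-freeness).** For $r\in(0,1/2]$, $\mathcal D$ is *$r$-zero-free* if $Z(z)\neq0$ for all $z\in\mathbb C^n$ with $\|z\|_\infty\le r$.

This is the Lee–Yang criterion for the absence of a phase transition, which is widely used in approximate counting (Barvinok, 2016). Every product distribution is $\frac12$-zero-free.

**Definition 3 (Poincaré inequality).** Let $\mathbb E_i$ be the conditional expectation given all features except $x_i$. For $K\ge1$, $\mathcal D$ is *$K$-Poincaré* if $\mathrm{Var}(g)\le K\sum_i\|g-\mathbb E_ig\|^2$ for all $g$.

We call $\mathcal D$ *$b$-balanced* if every literal has probability at least $b$ given any conjunction on other features.

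**Access to the Data.** The auditor receives unlabelled samples. It also uses one of two generative tools.

- A *denoiser* takes a real vector $z$ with $\|z\|_\infty\le r$ and samples from $\mathcal D_z(x)=\mathcal D(x)\prod_i(1+z_ix_i)/Z(z)$. This is the posterior law of a record given a noisy copy.
- A *resampler* takes $x$ and $i$, and redraws $x_i$ given the other features.

Approximate samplers suffice if their total variation errors sum to $O(\delta)$ over the run. For Ising models in the Dobrushin regime with bounded fields, unlabelled samples are enough (Corollary 3).

## 3 Cumulant Auditor

**Definition 4 (Subgroup auditor).** A *$(w,\epsilon,\eta)$-auditor* either returns a conjunction $G$ of at most $w$ literals with $|\Delta_f(G)|\ge\eta$, or correctly certifies that every $w$-subgroup has $|\Delta_f|<\epsilon$.

The propositions of this section are proved in Appendix A.

### 3.1 The Cost of Correlation

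For arbitrary data, even full knowledge of the model does not make the audit easy.

**Proposition 1.** It is W[1]-hard, with parameter $w$, to decide whether all $w$-subgroups have disparity $0$ or one has disparity $1/2$. This holds even if $f$ is an explicit parity and $\mathcal D$ can be sampled and resampled in polynomial time.

### 3.2 Model Properties with Cumulant Expansion

**Definition 5 (Cumulants).** Let $N(z)=\mathbb E[f(x)\prod_i(1+z_ix_i)]$. For $U\subseteq[n]$, let $c_U$ be the coefficient of $z^U$ in the Taylor series of $N/Z$ at $0$. A *$(w,\epsilon)$-list* is a family of sets of size at most $w$ that includes every such set with $|c_U|\ge\epsilon$.

The number $c_U$ is the joint cumulant of $f(x)$ and the features $(x_i)_{i\in U}$. Under the uniform distribution $Z=1$, and $c_U$ is the Fourier coefficient $\hat f(U)$.

Throughout, let $A=1+4/r$ if $\mathcal D$ is $r$-zero-free, and $A=1+w$ otherwise.

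**Proposition 2.** For all $S$, and all $U$ with $|U|\le w$,
$$\mathbb E[f\chi_S]=\sum_{V\subseteq S}c_V\,\mathbb E\chi_{S\setminus V},\tag{3.1}$$
$$|c_U|\le A^{w}\max_{V\subseteq U}|\mathbb E[f\chi_V]|.\tag{3.2}$$

**Proposition 3.** A $(w,\epsilon3^{-w})$-list $\mathcal L$ yields a $(w,\epsilon,\eta)$-auditor with $\eta=\frac\epsilon2(6A)^{-w}$. The additional time is $\mathrm{poly}(n,|\mathcal L|,1/\eta)$.

### 3.3 Hardness of Finding the Worst Subgroup

Definition 4 asks for a violation. Finding the most extreme subgroup is harder, even for independent features.

**Proposition 4.** Assume the randomized Exponential Time Hypothesis, and let $\mathcal D$ be uniform. Consider $\max_T\mathbb E[f\mid T]$ over conjunctions $T$ of at most $w$ literals. No algorithm estimates this maximum within $\gamma$ in time $F(w)(n/\gamma)^{o(w)}$, for any computable $F$.

### 3.4 Algorithm: Cumulant Search

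Let $Z_i(z)=Z(z_1,\dots,z_i,0,\dots,0)$ and
$$M_i(z)=\frac{\mathbb E\big[x_i\prod_{j<i}(1+z_jx_j)\big]}{Z_{i-1}(z)}.$$
Then $M_i$ depends only on $z_1,\dots,z_{i-1}$, and $Z_i=Z_{i-1}(1+z_iM_i)$. If $\mathcal D$ is $r$-zero-free, then on $\|z\|_\infty\le r$ we have
$$Z(z)=\prod_i\big(1+z_iM_i(z)\big),\qquad |M_i(z)|<1/r.\tag{3.3}$$
Indeed, if $|M_i(z)|\ge1/r$, setting $z_i=-1/M_i(z)$ would give a zero of $Z_i$ in the polydisc.

Fix $\rho\in(0,1)$. Draw $x\sim\mathcal D$ and a noisy copy $y\in\{-1,1\}^n$, whose coordinates are independent given $x$ and have means $\rho x_i$. The prefix $y_{\le i}$ has law $2^{-i}Z_i(\rho y)$. Hence
$$a_i:=\mathbb E[y_i\mid y_{<i}]=\rho M_i(\rho y).$$
Define
$$\phi_i=\frac{y_i-a_i}{\sqrt{1-a_i^2}},\qquad \phi_U=\prod_{i\in U}\phi_i,\qquad g_U(\rho)=\mathbb E[f(x)\phi_U(y)].$$
The functions $\phi_U$ are the basis of Heidari and Khardon (2025) for the law of $y$. For $V\subseteq\{m+1,\dots,n\}$, define the bucket weight
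$$W_m(V)=\mathbb E\Big[\mathbb E[f(x)\phi_V(y)\mid y_{\le m}]^2\Big].$$
For $w\ge1$ and $\epsilon\in(0,1)$, the parameters are
$$d=\Big\lceil\log_2\frac{(36/r)^w}{\epsilon}\Big\rceil,\qquad \theta=\frac{\epsilon}{11^d}\Big(\frac r{264}\Big)^w,\qquad \rho_j=\frac r{264}\Big(1+\frac jd\Big)\quad(0\le j<d).\tag{3.4}$$
Note that $1/\theta\le\mathrm{poly}(r^{-w},1/\epsilon)$.

> **Algorithm 1: Cumulant Search**
>
> For each $\rho\in\{\rho_0,\dots,\rho_{d-1}\}$, set $\mathcal L_n=\{\emptyset\}$. Then, for $m=n-1,\dots,0$:
>
> 1. Form the candidates $V$ and $V\cup\{m+1\}$ for $V\in\mathcal L_{m+1}$. Discard those of size above $w$.
> 2. Estimate $W_m$ within $\theta^2/4$ for each candidate.
> 3. Let $\mathcal L_m$ contain the candidates whose estimate is at least $\theta^2/2$.
>
> Return the union of the $d$ lists $\mathcal L_0$.

**Algorithmic Insights.** The next example shows the role of the noise.

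**Example 2.** Let $x_1,x_2$ be unbiased with correlation $c\in(0,1)$, and let $f=x_1$. The group $\{x_2=1\}$ has disparity $c/2$, and
$$g_{\{2\}}(\rho)=\frac{c\rho(1-\rho^2)}{\sqrt{1-c^2\rho^4}}.$$
Without noise, at $\rho=1$, this coefficient vanishes. Its slope at $\rho=0$ is the cumulant $c$.

In general, $c_U$ is the leading Taylor coefficient of $g_U$. For a polynomial running time, it must still be visible at a constant value of $\rho$. We obtain this by bounding $g_U$ on a complex disc.

The difficulty is that, for complex $\rho$, the noise channel is a complex measure whose total variation can be exponential in $n$. We show that it acts on holomorphic functions exactly as a probability measure on a torus does. This removes the dependence on $n$.

## 4 Theoretical Analysis

The proofs are in Appendix B.

**Upper Bounds for Zero-free Distributions.**

**Theorem 1 (Noise reveals cumulants).** Let $\mathcal D$ be $r$-zero-free and let $f$ be any score. If $|U|\le w$ and $|c_U|\ge\epsilon$, then $|g_U(\rho_j)|\ge\theta$ for some $j<d$.

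**Theorem 2 (Goldreich–Levin for zero-free distributions).** Let $\mathcal D$ be $r$-zero-free and let $f$ be any score. Given a denoiser, Algorithm 1 returns a $(w,\epsilon)$-list of size $\mathrm{poly}(r^{-w},1/\epsilon)$ in time $\mathrm{poly}(n,r^{-w},1/\epsilon)$. The points at which it evaluates $f$ are chosen non-adaptively, and each has law $\mathcal D$.

The degrees of these polynomials are absolute constants. For fixed $r$, Proposition 3 now gives a polynomial-time audit of all subgroups on $O(\log n)$ features.

**Upper Bounds under a Poincaré Inequality.** Rapid mixing does not imply zero-freeness at a constant radius. A different search, which follows the Glauber dynamics, needs only a spectral gap.

**Theorem 3 (Goldreich–Levin for Poincaré distributions).** Let $\mathcal D$ be $K$-Poincaré, let $f$ be any score, and let $k\ge1$. Given a resampler, one can find at most $4K^k(k!)^2/\epsilon^2$ sets of size $k$ that include every such set with $|c_U|\ge\epsilon$. The time is $\mathrm{poly}(n,(Kk)^k,1/\epsilon)$.

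Taking all $k\le w$ and adding $\emptyset$ gives a $(w,\epsilon)$-list. Applied recursively, the search describes the conditional score of every short conjunction.

**Theorem 4 (The worst subgroup).** Let $\mathcal D$ be $b$-balanced. Suppose it is $K$-Poincaré after conditioning on any conjunction of fewer than $w$ literals. Given a resampler and $\gamma\in(0,1)$, one can construct a family $\mathcal C$ of $(Kw/(b\gamma))^{O(w)}$ conjunctions, each of at most $w$ literals, in time $\mathrm{poly}(n)(Kw/(b\gamma))^{O(w)}$. Every conjunction $T$ of at most $w$ literals has a sub-conjunction $C\in\mathcal C$ with
$$\big|\mathbb E[f\mid T]-\mathbb E[f\mid C]\big|\le\gamma.$$

Estimating the scores on $\mathcal C$ finds the best-treated and worst-treated conjunctions up to error $2\gamma$. By Proposition 4, the exponent $O(w)$ is optimal under the stated hypothesis.

**Lower Bound without Zero-freeness.**

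**Theorem 5.** For every odd $k$, there are a $2$-Poincaré Ising model on $k^2+1$ features and a score such that at least $k^k$ sets of size $k$ have $|c_U|\ge22^{-k}$.

Thus Theorem 2 is false under a Poincaré inequality alone, and Theorem 3 needs a factor $k^{\Omega(k)}$.

## 5 Applications

An Ising model has the form $\mathcal D(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_it_ix_i)$, where $J$ is symmetric with zero diagonal. The proofs for this section are in Appendix C.

**Proposition 5.** The following distributions are $r$-zero-free and have polynomial-time approximate denoisers:

1. Ising models with $\max_i\sum_j|J_{ij}|\le1-\kappa$ and arbitrary fields (the Dobrushin regime), with $r=\kappa^2/20$.
2. Ising models with all $J_{ij}\ge0$ and all $t_i\ge t>0$, with $r=\frac12\tanh t$.
3. Determinantal processes with a symmetric kernel, with $r=\frac12$.

Moreover, Ising models with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\kappa$ are $\frac1\kappa$-Poincaré, also after conditioning on any conjunction.

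The last family includes the Sherrington–Kirkpatrick model at sufficiently high temperature, with high probability over its couplings.

**Corollary 1 (Auditing all conjunctions).** Fix $r$ and $b$. Let $\mathcal D$ be $r$-zero-free and $b$-balanced, with a denoiser. For any score and $\epsilon\le1/2$, an algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ either certifies that all $3^n$ conjunctions have $|\Delta_f|<\epsilon$, or returns one with $|\Delta_f|\ge\epsilon^{O(1)}$.

**Corollary 2 (Agnostic learning of decision trees).** Let $\mathcal D$ be as in Corollary 1 and let $h$ be any $\pm1$-valued function. With queries to $h$, one can compute in time $\mathrm{poly}(n,s,1/\epsilon)$ a classifier $\hat h$ such that
$$\mathbb P[\hat h\ne h]\le\min_{T}\mathbb P[T\ne h]+\epsilon,$$
where $T$ ranges over decision trees with at most $s$ leaves. If $\mathcal D$ is instead $K$-Poincaré and $b$-balanced for fixed $K,b$, with a resampler, the time is $\mathrm{poly}(n)(s/\epsilon)^{O(\log\log(s/\epsilon))}$.

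**Corollary 3 (Unknown distributions).** Fix $\kappa>0$ and $t$. Let $\mathcal D$ be an unknown Ising model with $\max_i\sum_j|J_{ij}|\le1-\kappa$ and $\max_i|t_i|\le t$. The polynomial-time guarantees of Corollaries 1 and 2 hold with only unlabelled samples and queries to the model.

## 6 Conclusion and Future Work

The Goldreich–Levin search for small sets does not need independent features. Zero-freeness gives polynomial time, and a spectral gap gives almost polynomial time when $w=O(\log n)$.

The results have limits. We have not optimized the polynomials or run experiments. The polynomial-time auditor may return a violation smaller than the threshold that it certifies. Theorem 5 concerns listing only, so polynomial-time auditing under a Poincaré inequality remains open. Finding correlated parities of unbounded size under these distributions is also left open.

## Appendix A. Auditing with Cumulants: Proofs of Section 3

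**Proof of Proposition 1.** Given $v_0,\dots,v_n\in\mathbb F_2^m$, it is W[1]-hard to decide whether $v_0$ is a sum of at most $w$ of the other vectors (Downey et al., 1999). We may assume that $v_0$ is nonzero and lies in their span.

For uniform $u\in\mathbb F_2^m$, put $x_i=(-1)^{\langle v_i,u\rangle}$ and $f=(-1)^{\langle v_0,u\rangle}$. Then $f$ is a parity of $x$, and resampling is linear algebra. We have $\mathbb E[f\chi_S]=1$ if $\sum_{i\in S}v_i=v_0$, and $\mathbb E[f\chi_S]=0$ otherwise. A solution $S$ gives the subgroup $\{\chi_S=1\}$, which has disparity $1/2$. If there is no solution, every $w$-subgroup has disparity $0$. ∎

**Proof of Proposition 2.** Comparing coefficients of $z^S$ in $N=(N/Z)Z$ gives (3.1).

Let $\beta_V$ be the coefficient of $z^V$ in $1/Z$. Then $c_U=\sum_{V\subseteq U}\beta_V\,\mathbb E[f\chi_{U\setminus V}]$. For (3.2), it suffices to show $|\beta_V|\le(A-1)^{|V|}$.

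Expanding $1/Z=\sum_j(1-Z)^j$ writes $\beta_V$ as a signed sum of products of moments, one for each ordered partition of $V$. Thus $|\beta_V|\le|V|^{|V|}\le w^{|V|}$ for every $\mathcal D$.

If $\mathcal D$ is $r$-zero-free, take $z$ supported on $V$ with $\|z\|_\infty\le r/2$. By (3.3), $|Z(z)|\ge2^{-|V|}$. Cauchy's estimate gives $|\beta_V|\le(4/r)^{|V|}$. ∎

**Proof of Proposition 3.** Suppose $G$ depends on a set $I$ of at most $w$ features and $|\Delta_f(G)|\ge\epsilon$. Write $\mathbf 1_G=\sum_{S\subseteq I}\alpha_S\chi_S$, where $|\alpha_S|\le1$. By (3.1),
$$\Delta_f(G)=\sum_{\emptyset\ne U\subseteq S\subseteq I}\alpha_S\,c_U\,\mathbb E\chi_{S\setminus U}.$$
There are at most $3^w$ terms. Hence some nonempty $U$ has $|c_U|\ge\epsilon3^{-w}$, and so $U\in\mathcal L$.

Subtracting $\mathbb Ef$ from $f$ does not change $c_U$. By (3.2), some $V\subseteq U$ has $|\mathrm{Cov}(f,\chi_V)|\ge\epsilon(3A)^{-w}$. The parity $\chi_V$ is a signed sum of at most $2^w$ indicators of conjunctions, so one of them has $|\Delta_f|\ge2\eta$.

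The auditor estimates $\Delta_f$ within $\eta/2$ for each conjunction whose features lie inside a listed set. There are at most $3^w|\mathcal L|$ of these. It returns one whose estimate has magnitude at least $3\eta/2$, and certifies if there is none. ∎

**Proof of Proposition 4.** For a graph on $[n]$ with edge set $E\ne\emptyset$, let $f(x)=|E|^{-1}\sum_{ij\in E}x_ix_j$. Then
$$\mathbb E[f\mid x_S=\sigma]=|E|^{-1}\sum_{ij\in E,\ i,j\in S}\sigma_i\sigma_j.$$
The maximum is $\binom w2/|E|$ if the graph has a $w$-clique. Otherwise it is smaller by at least $1/|E|>2/n^2$. Accuracy $\gamma=n^{-2}$ therefore decides $w$-Clique. Under the hypothesis, this problem has no $F(w)n^{o(w)}$ algorithm (Chen et al., 2006). ∎

## Appendix B. Theoretical Analysis: Proofs of Section 4

### B.1 Noise Reveals Cumulants: Proof of Theorem 1

Step 3 uses the classical Carathéodory–Herglotz representation of a moment sequence on the circle. Kalai, Samorodnitsky and Teng (2009) earlier exposed coefficients by varying the parameters of a product distribution.

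**Step 1: A holomorphic formula.** Let $k=|U|$ and define
$$R(z)=\prod_{i\in U}\sqrt{\frac{1-z_iM_i(z)}{1+z_iM_i(z)}}.$$
For $\|z\|_\infty\le r/2$, (3.3) gives $|z_iM_i|\le1/2$. Each ratio then has positive real part and modulus at most $3$. With the principal square root, $R$ is holomorphic near this closed polydisc, and $|R|\le3^{k/2}$ on it.

Since $y_i^2=1$, we have $\phi_i=y_i\sqrt{(1-y_ia_i)/(1+y_ia_i)}$. Thus $\phi_U(y)=\chi_U(y)R(\rho y)$. For $0<\rho\le r/2$ this gives
$$g_U(\rho)=\sum_x\mathcal D(x)f(x)\sum_y\Big(\prod_{j=1}^n\frac{1+\rho x_jy_j}2\Big)\chi_U(y)R(\rho y).\tag{B.1}$$
Summing over $x$ first,
$$g_U(\rho)=2^{-n}\sum_y\chi_U(y)\,(NR)(\rho y).\tag{B.2}$$
These finite sums extend $g_U$ holomorphically to complex $\rho$ with $|\rho|\le r/2$.

**Step 2: The leading coefficient is the cumulant.** Expand $NR$ in monomials. The average in (B.2) keeps exactly the monomials whose exponents are odd on $U$ and even elsewhere. The only such monomial of degree at most $k$ is $z^U$.

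To find its coefficient, set $z_j=0$ for $j\notin U$ and compute modulo $z_i^2$ for $i\in U$. Then
$$R=\prod_{i\in U}\frac{\sqrt{1-z_i^2M_i^2}}{1+z_iM_i}\equiv\prod_{i\in U}\frac1{1+z_iM_i}=\frac1Z,$$
by (3.3). The coefficient of $z^U$ in $NR$ is therefore $c_U$. Hence $g_U(\rho)/\rho^k$ is holomorphic and equals $c_U$ at $\rho=0$.

**Step 3: A bound independent of $n$.** Fix a complex $\rho$ with $|\rho|\le r/6$. For $a\in\{-1,1\}$, define a functional on functions of one complex variable by
$$\lambda_a(q)=\frac{1+a\rho}2\,q(\rho)+\frac{1-a\rho}2\,q(-\rho).$$
Its moments $\mu_p=\lambda_a(z^p)$ equal $\rho^p$ for even $p$ and $a\rho^{p+1}$ for odd $p$. In particular, $\mu_0=1$ and $|\mu_p|(r/2)^{-p}\le3^{-p}$. Put
$$\pi_a(t)=1+2\,\mathrm{Re}\sum_{p\ge1}\mu_p\,(r/2)^{-p}e^{-\mathrm ipt}.$$
Since $\sum_{p\ge1}3^{-p}=1/2$, this function is nonnegative. It is a probability density with respect to $dt/2\pi$ on $[0,2\pi]$.

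If $t$ has this density, then $\zeta=(r/2)e^{\mathrm it}$ satisfies $\mathbb E\zeta^p=\mu_p$ for all $p\ge0$. By uniform convergence of Taylor series, $\lambda_a(q)=\mathbb Eq(\zeta)$ for every $q$ holomorphic near the closed disc of radius $r/2$.

Let $\Phi(z)=z^UR(z)$ and fix $x$. After multiplication by $\rho^k$, the inner sum in (B.1) is $(\lambda_{x_1}\otimes\dots\otimes\lambda_{x_n})(\Phi)$. Applying the representation in one coordinate at a time, this equals
$$\mathbb E\,\Phi(\zeta_1,\dots,\zeta_n),$$
where the $\zeta_j$ are independent and have modulus $r/2$. At such points, $|\Phi|\le(\sqrt3\,r/2)^k\le r^k$.

Since $|f|\le1$, we obtain $|\rho^kg_U(\rho)|\le r^k$. The maximum principle now gives
$$\big|g_U(\rho)/\rho^k\big|\le r^k(6/r)^{2k}\le B:=(36/r)^w\qquad\text{for }|\rho|\le r/6.$$

**Step 4: Extrapolation to $\rho=0$.** Let $H(s)$ be the value of $g_U(\rho)/\rho^k$ at $\rho=rs/6$. Then $H(0)=c_U$ and $|H|\le B$ on the unit disc. Let $Q$ be its Taylor polynomial of degree $d-1$. Cauchy's estimate gives $|H-Q|\le2B\cdot22^{-d}$ on $[0,1/22]$.

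The noise levels $\rho_j$ correspond to the points $s_j=(d+j)/(44d)$ of this interval. The Lagrange weights for evaluating at $0$ from these points have total absolute value
$$\sum_{j=0}^{d-1}\prod_{l\ne j}\frac{d+l}{|l-j|}\le\sum_{j=0}^{d-1}\frac{(2d)^{d-1}}{j!\,(d-1-j)!}=\frac{4^{d-1}d^d}{d!}\le\frac{11^d}4.$$
Consequently,
$$\epsilon\le|Q(0)|\le\frac{11^d}4\max_j|H(s_j)|+\frac{B2^{-d}}2.$$
By (3.4), the last term is at most $\epsilon/2$. So some $j$ has $|H(s_j)|\ge\epsilon11^{-d}$. Multiplying by $\rho_j^k\ge(r/264)^w$ gives $|g_U(\rho_j)|\ge\theta$. ∎

### B.2 Correctness of Cumulant Search: Proof of Theorem 2

Fix one of the noise levels $\rho$. Steps 1 and 2 follow Kushilevitz and Mansour (1993) and Heidari and Khardon (2025).

**Step 1: Few buckets are heavy.** We have $\mathbb E[\phi_i\mid y_{<i}]=0$ and $\mathbb E[\phi_i^2\mid y_{<i}]=1$. Integrating from the last coordinate backwards shows that the $\phi_V$ with $V\subseteq\{m+1,\dots,n\}$ are orthonormal given $y_{\le m}$. Bessel's inequality yields $\sum_VW_m(V)\le1$.

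If the estimates are accurate, every retained set has weight at least $\theta^2/4$. Hence $|\mathcal L_m|\le4/\theta^2$. We abort if a list exceeds this size.

**Step 2: Large coefficients survive.** Let $V=U\setminus[m]$. The function $\phi_{U\cap[m]}$ depends only on $y_{\le m}$ and has norm $1$. By Cauchy–Schwarz,
$$g_U(\rho)^2=\Big(\mathbb E\big[\phi_{U\cap[m]}\,\mathbb E[f\phi_V\mid y_{\le m}]\big]\Big)^2\le W_m(V).$$
Thus, if $|U|\le w$ and $|g_U(\rho)|\ge\theta$, then $U\setminus[m]\in\mathcal L_m$ for every $m$. By Theorem 1, the output is a $(w,\epsilon)$-list. Its size is at most $4d/\theta^2$.

**Step 3: Estimating the weights.** Draw $(x,y)$ as in Section 3.4. Call the denoiser with $z=(\rho y_{\le m},0)$ to obtain $x'$. Let $y'$ agree with $y$ on $[m]$ and be a fresh noisy copy of $x'$ elsewhere.

Given $y_{\le m}$, the pairs $(x,y)$ and $(x',y')$ are independent and identically distributed. Hence
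$$f(x)f(x')\phi_V(y)\phi_V(y')$$
has mean $W_m(V)$. This remains true when the two values of $f$ are replaced by independent evaluations. Since $|a_i|\le\rho<1/100$, each $|\phi_i|\le2$, and the product is bounded by $4^w$.

The number $M_i(\rho y)$ is the mean of $x_i$ under $\mathcal D_{(\rho y_{<i},0)}$. Replace it by the average of $q$ denoiser samples. The product stays bounded by $4^w$, and its mean changes by $O(w4^w/\sqrt q)$. Some $q=\mathrm{poly}(4^w/\theta)$ makes this bias at most $\theta^2/8$.

By Hoeffding's inequality, $\mathrm{poly}(4^w/\theta)\log(nd/\delta)$ fresh pairs per level make all estimates accurate with probability $1-\delta$. The same pairs serve all candidates at a level, so the evaluation points do not depend on earlier answers. Both $x$ and $x'$ have law $\mathcal D$. ∎

### B.3 Search along the Glauber Dynamics: Proof of Theorem 3

Step 2 iterates a covariance representation of the type introduced by Helffer and Sjöstrand (1994). Nourdin and Peccati (2010) use such an iteration for cumulants in Gaussian space.

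**Step 1: A family of contractions.** Let $L=\sum_i(I-\mathbb E_i)$. This operator is self-adjoint and vanishes on constants. By the Poincaré inequality, its eigenvalues on mean-zero functions are at least $1/K$. Let $L^+$ be its pseudoinverse, and define
$$\nabla_ig=\mathbb E_i\big[g\,(x_i-\mathbb E_ix_i)\big],\qquad B_i=K^{-1/2}\nabla_iL^+.$$
Conditional Cauchy–Schwarz gives $\|\nabla_ig\|\le\|g-\mathbb E_ig\|$. Therefore
$$\sum_i\|B_ig\|^2\le K^{-1}\langle L^+g,LL^+g\rangle\le\|g\|^2.\tag{B.3}$$

For a word $u=(i_1,\dots,i_j)$, put $B_u=B_{i_j}\cdots B_{i_1}$ and $W(u)=\|B_uf\|^2$. By (B.3), the weights of all words of a given length sum to at most $1$. Also, extending a word cannot increase its weight.

**Step 2: Cumulants as sums over words.** We have $L\chi_S=\sum_{i\in S}(x_i-\mathbb E_ix_i)\chi_{S\setminus i}$. Thus, for any $g$,
$$\mathbb E[g\chi_S]-\mathbb Eg\,\mathbb E\chi_S=\langle L^+g,L\chi_S\rangle=\sqrt K\sum_{i\in S}\mathbb E[(B_ig)\chi_{S\setminus i}].$$
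Iterating from $g=f$ gives an identity of the form (3.1). That system of equations is triangular and determines its coefficients. Hence, for $|U|=k$,
$$c_U=K^{k/2}\sum_{u\text{ an ordering of }U}\mathbb E[B_uf].$$
If $|c_U|\ge\epsilon$, some ordering of $U$ has weight at least $\nu:=\epsilon^2/(K^k(k!)^2)$. So do all its prefixes.

Grow words with distinct letters, one letter at a time. Estimate each weight within $\nu/4$, and retain the words whose estimate is at least $\nu/2$. At most $4/\nu$ words of each length are retained. Every required set $U$ appears at length $k$.

**Step 3: Truncating the inverse.** Let $P_t=e^{-tL}$. This is the semigroup of the Glauber dynamics, which resamples each feature at rate $1$. Set $\tau=K\ln(16k/\nu)$. Since $\nabla_i$ kills constants,
$$\tilde B_i:=B_i(I-P_\tau)=K^{-1/2}\nabla_i\int_0^\tau P_t\,dt.$$
We have $\|\tilde B_i\|\le1$ and $\|B_i-\tilde B_i\|\le e^{-\tau/K}$. For a word of length at most $k$, telescoping gives
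$$\big|W(u)-\|\tilde B_uf\|^2\big|\le2ke^{-\tau/K}=\nu/8.$$

**Step 4: Estimating the weights.** Define an *$i$-move* from $x$ as follows. Resample coordinate $i$ twice independently, obtaining $x'$ and $x''$. Run the dynamics from $x'$ for a uniform time in $[0,\tau]$, ending at $X$. Give the move the weight $\omega=\tau K^{-1/2}(x_i'-x_i'')$. Then $\mathbb E[\omega\,g(X)]=\tilde B_ig(x)$.

Starting at $x$, perform the moves $i_j,\dots,i_1$ in this order. Multiply their weights by an evaluation of $f$ at the endpoint. The result has mean $\tilde B_uf(x)$ and magnitude at most $(2\tau)^k$. The product of two independent runs from the same $x\sim\mathcal D$ has mean $\|\tilde B_uf\|^2$.

By Hoeffding's inequality, $O((2\tau)^{4k}\nu^{-2}\log(nk/(\nu\delta)))$ repetitions per word give accuracy $\nu/8$ throughout the search. Each repetition uses $O(kn\tau)$ resamplings in expectation, and Poisson tails let us cap the total. Finally, $v^k\le k!\,e^v$ for $v\ge0$ gives $\tau^k\le16k\,K^kk!/\nu$. This proves the time bound. ∎

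### B.4 The Worst Subgroup: Proof of Theorem 4

For a conjunction $C$, let $c^C_U$ denote the cumulants of $f$ under $\mathcal D(\cdot\mid C)$, viewed as a law on the remaining features. Rejection sampling from this law costs at most $b^{-w}$ draws on average, and the resampler is unchanged.

**Step 1: Construction.** Start with the empty conjunction in $\mathcal C$. For each $C\in\mathcal C$ and $1\le k\le w-|C|$, apply Theorem 3 under $\mathcal D(\cdot\mid C)$ with threshold $\gamma(b/w)^k$. For each returned set, add all $2^k$ extensions of $C$ by literals on that set.

Each call returns at most $\Lambda^k$ sets, where $\Lambda=4Kw^4/(b\gamma)^2$. An integer $j\ge1$ has $2^{j-1}$ compositions, so at most $(4\Lambda)^j$ conjunctions of size $j$ are generated. This gives the size and time bounds, with the failure probability divided among the calls.

**Step 2: Coverage.** Given $T$, choose a maximal sub-conjunction $C\in\mathcal C$ of $T$. Write the remaining literals as $x_S=\sigma$. Apply (3.1) under $\mathcal D(\cdot\mid C)$ to each $S'\subseteq S$, multiply by $\sigma^{S'}$, and sum:
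$$\mathbb E\Big[f\prod_{i\in S}(1+\sigma_ix_i)\,\Big|\,C\Big]=\sum_{U\subseteq S}\sigma^Uc^C_U\;\mathbb E\Big[\prod_{i\in S\setminus U}(1+\sigma_ix_i)\,\Big|\,C\Big].$$
Divide by $2^{|S|}\,\mathbb P[x_S=\sigma\mid C]$. The term $U=\emptyset$ becomes $\mathbb E[f\mid C]$. By balance,
$$\big|\mathbb E[f\mid T]-\mathbb E[f\mid C]\big|\le\sum_{\emptyset\ne U\subseteq S}(2b)^{-|U|}\,|c^C_U|.$$
Maximality of $C$ implies $|c^C_U|<\gamma(b/w)^{|U|}$ for every set in the sum. There are at most $w^k$ such sets of size $k$. The sum is therefore at most $\gamma\sum_{k\ge1}2^{-k}=\gamma$. ∎

### B.5 Lower Bound on the List Size: Proof of Theorem 5

Take the star $\mathcal D(x)\propto\exp\big(\frac1{4k}x_0\sum_{i=1}^{k^2}x_i\big)$ and the score $f=x_0$. The interaction matrix has extreme eigenvalues $\pm1/4$. By Proposition 5, $\mathcal D$ is $2$-Poincaré.

The centre $x_0$ is unbiased. Given $x_0$, the leaves are independent with mean $\beta x_0$, where $\beta=\tanh\frac1{4k}\ge\frac1{5k}$. Set $z_0=0$ and compute modulo all $z_i^2$. Then $N\equiv\sinh(\beta\sum_iz_i)$ and $Z\equiv\cosh(\beta\sum_iz_i)$. Hence every set $U$ of $k$ leaves has $c_U=\beta^k\tanh^{(k)}(0)$.

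The expansion $\tanh v=\sum_{j=1,3,5,\dots}8v/(j^2\pi^2+4v^2)$ gives $|\tanh^{(k)}(0)|\ge k!\,(2/\pi)^k$ for odd $k$. Thus
$$|c_U|\ge\Big(\frac2{5e\pi}\Big)^k\ge22^{-k}.$$
There are $\binom{k^2}k\ge k^k$ such sets. ∎

## Appendix C. Applications: Proofs of Section 5

**Proof of Proposition 5.** For $x_i=\pm1$, we have $1+z_ix_i=\sqrt{1-z_i^2}\,e^{x_i\operatorname{artanh}z_i}$. So, for an Ising model, $Z(z)$ is a nonzero multiple of the partition function with fields $t_i+\operatorname{artanh}z_i$. For real $z$, $\mathcal D_z$ is the model with these fields. Also, $|\operatorname{artanh}z_i|\le\operatorname{artanh}|z_i|\le2|z_i|$ when $|z_i|\le1/2$.

1. For real couplings with $\sum_j|J_{ij}|\le1-\kappa$, the partition function is nonzero whenever the imaginary parts of all fields have modulus at most $\kappa^2/10$ (Barvinok and Barvinok, 2021). Under the same condition, Dobrushin's criterion gives rapid mixing of the Glauber dynamics for all real fields.
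2. For nonnegative couplings, the partition function is nonzero whenever all fields have positive real part (Lee and Yang, 1952). This applies because $\operatorname{artanh}r<t$. Ferromagnets with nonnegative fields can be sampled in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999), after replacing the fields by edges to an extra vertex.
3. Let $x_i=1$ denote membership, and let $0\preceq Q\preceq I$ be the kernel. Then $Z(z)=\det(I+\mathrm{diag}(z)(2Q-I))$, which is nonzero for $\|z\|_\infty<1$. Each $\mathcal D_z$ is again determinantal and can be sampled by the algorithm of Hough et al. (2006).

Eldan, Koehler and Zeitouni (2022) prove that a law proportional to $\exp(\frac12x^\top J'x+\langle t,x\rangle)$ is $\frac1\kappa$-Poincaré whenever $0\preceq J'\preceq(1-\kappa)I$. Take $J'=J-\lambda_{\min}(J)I$, which defines the same law. Conditioning changes the fields and replaces $J'$ by a principal submatrix, so the condition persists. ∎

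**Proof of Corollary 1.** Let $w=\lceil b^{-1}\ln(2/\epsilon)\rceil$. A conjunction with more than $w$ literals has mass at most $(1-b)^w<\epsilon/2$, and hence $|\Delta_f|<\epsilon$. For the others, apply Theorem 2 and Proposition 3. For fixed $r$ and $b$, both $r^{-w}$ and $(6A)^w$ are polynomial in $1/\epsilon$. ∎

**Proof of Corollary 2.** We use the boosting argument of Kalai and Kanade (2009).

**Step 1: A weak learner.** Truncate an optimal tree at depth $w=\lceil b^{-1}\ln(4s/\epsilon)\rceil$. This adds at most $s(1-b)^w\le\epsilon/4$ to its error. The resulting $\pm1$-valued tree $T$ is a combination of parities of size at most $w$, with coefficients of total magnitude at most $s$.

Suppose a score satisfies $\mathbb E[fT]\ge\epsilon/2$. Then one of these parities has $|\mathbb E[f\chi_S]|\ge\epsilon/(2s)$. By (3.1), some $U\subseteq S$ has $|c_U|\ge\epsilon':=\epsilon/(2^{w+1}s)$. Theorem 2 or Theorem 3 lists this set. By (3.2), some $V\subseteq U$ has $|\mathbb E[f\chi_V]|\ge\eta:=\epsilon'A^{-w}$.

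**Step 2: Boosting.** Maintain a real-valued predictor $H$, initially $0$, with the convention $\mathrm{sgn}(0)=1$. Use the score $f=h\min(1,e^{-hH})$, which can be evaluated with one query. Pointwise,
$$f\,(T-\mathrm{sgn}H)\ge h\,(T-\mathrm{sgn}H).$$
Indeed, $f=h$ wherever $\mathrm{sgn}H\ne h$, and the right side is nonpositive elsewhere.

Suppose the error of $\mathrm{sgn}H$ exceeds that of $T$ by more than $\epsilon/2$. Then $\mathbb E[f(T-\mathrm{sgn}H)]>\epsilon$. So either $-\mathrm{sgn}H$ or a signed parity on a subset of a listed set has correlation at least $\eta$ with $f$. By sampling, select a candidate $g$ with correlation at least $\eta/2$, and add $\eta g/2$ to $H$.

Let $\psi(v)=1-v$ for $v\le0$ and $\psi(v)=e^{-v}$ for $v>0$. Its derivative is $1$-Lipschitz, and $f=-h\psi'(hH)$. The update therefore lowers $\mathbb E\psi(hH)$ by at least $\eta^2/8$. This potential starts at $1$ and is nonnegative, so one of the first $O(\eta^{-2})$ iterates has error within $\epsilon/2$ of that of $T$. Choosing among the iterates on a validation sample loses at most $\epsilon/4$.

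The running times follow by substituting $w=O(\log(s/\epsilon))$. ∎

**Proof of Corollary 3.** If $\max_i(|t_i|+\sum_j|J_{ij}|)$ is bounded by a constant, all parameters can be estimated within $\xi$ from samples in time $\mathrm{poly}(n,1/\xi)$ (Klivans and Meka, 2017). For $\xi\le\kappa/(2n)$, the estimated model $\mathcal D'$ satisfies Proposition 5(1) with $\kappa/2$. It is $b$-balanced for a constant $b$, and it lies within total variation distance $O(n^2\xi)$ of $\mathcal D$.

Every disparity and every classification error differs by $O(n^2\xi)$ between the two laws. Run Corollary 1 or 2 under $\mathcal D'$ with accuracy $\epsilon/2$. Choose $\xi$ inverse polynomially small, so that this difference is below $\epsilon/2$ and below half the disparity guaranteed by Corollary 1. The guarantees then transfer to $\mathcal D$. ∎
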